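\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Sharp error bounds in terms of POD eigenvalues for orthogonal projections and parabolic Galerkin models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of Galerkin reduced order models calls for a projection that is orthogonal in one norm and accurate in another. Locke and Singler gave exact formulas for such errors for proper orthogonal decomposition (POD) spaces, but the POD eigenvalues do not control these formulas. We determine what the eigenvalues do guarantee when the space may be chosen freely. Let the data lie in a Hilbert space $X$, and measure the error through a possibly unbounded linear operator. Suppose the POD eigenvalues of the mapped data are at most $\mu_1\ge\mu_2\ge\cdots>0$. We construct a space of dimension at most $r$ whose $X$-orthogonal projection has squared data error at most
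\[
Cr(\mu_1\cdots\mu_{r+1})^{1/(r+1)}+\sum_{k>r}\mu_k ,
\]
where $C$ is a large absolute constant. The underlying operator norm estimate is sharp in the worst case, up to the constant, for every $r$. For a class of parabolic equations, including the two-dimensional Navier--Stokes equations with solution in $L^4(0,T;H^1)$, the Galerkin model on this space obeys the same bound up to a problem dependent factor. No difference quotients, inverse inequalities, or stability assumptions on the projection are used. For the forced heat equation we prove lower bounds valid for all Galerkin spaces. In the worst case, algebraic rates are preserved, while the rate $e^{-cr^\alpha}$ becomes exactly $e^{-(c+o(1))r^\alpha/(1+\alpha)}$.
\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts a few modes from solution data of a partial differential equation, and the Galerkin method turns these modes into a small dynamical system. In practice, one inspects the POD eigenvalues to decide whether an accurate small model exists and how large it must be. This paper asks how far that practice can be justified.

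The difficulty is that two inner products are involved. Consider a parabolic problem with energy space $V$ and pivot space $H$, such as $H_0^1(\Omega)\subset L^2(\Omega)$. Let $w$ be the solution, let $w_U$ be its Galerkin approximation in a space $U$, and let $P$ be a projection onto $U$. Write
\[
w-w_U=\rho+\theta,\qquad \rho=w-Pw,\qquad \theta=Pw-w_U .
\]
The time derivative of $\rho$ drops out of the equation for $\theta$ when $P$ is orthogonal in $H$. The energy estimate then requires $\rho$ to be small in $V$. Thus POD in $H$ supplies the right kind of projection and minimizes the wrong norm, and POD in $V$ does the opposite.

The literature contains several responses to this mismatch. The estimates of Kunisch and Volkwein \cite{KV} use the norm of a POD stiffness matrix or snapshot sets enlarged by difference quotients; see \cite{Koc} for the later theory of difference quotients. Chapelle, Gariah, and Sainte-Marie \cite{CGS} use the $H$-orthogonal projection, and its operator norm on $V$ enters their constant. The same norm governs quasi-optimality of parabolic Galerkin methods in general \cite{TV}. Garc\'ia-Archilla and Novo \cite{GN} dispense with difference quotients by assuming bounds on higher time derivatives, and obtain a fractional power of the eigenvalue tail. A recent computational comparison of the two inner products is given in \cite{GGN}.

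Our starting point is the work of Locke and Singler \cite{LS}, which extends \cite{Singler}. They consider data in a Hilbert space $X$ and measure the error through a linear operator $L$ into a second Hilbert space $Y$. If $\sigma_k$ and $\varphi_k$ are the POD singular values and modes in $X$, the squared error of the orthogonal projection onto $r$ modes is
\begin{equation}\label{LSformula}
\sum_{k>r}\sigma_k^2\|L\varphi_k\|_Y^2 .
\end{equation}
They prove that this quantity tends to zero. However, it can be far larger than the best approximation error in $Y$, which is the tail of the POD eigenvalues of the mapped data.

We keep their framework and ask for the best \emph{$X$-orthogonal} projection. We show that its error is controlled by the POD eigenvalues of the mapped data alone, however unbounded $L$ may be. The price of orthogonality is a term containing the geometric mean of the leading eigenvalues. We also show that this price cannot be avoided, either by orthogonal projections or by Galerkin models of the forced heat equation. To our knowledge, neither the upper nor the lower bound was known. The spaces we construct are in general not spanned by POD modes.

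We use several ideas from other areas. If oblique projections are allowed, the corresponding matrix problem is solved by balancing and there is no loss \cite{OPR}. Adding a direction once enough error has accumulated in it is an idea from online principal component analysis \cite{BGKL,KL}. Our changing norm is inspired by the barrier method of \cite{BSS}, and one step uses shorted operators \cite{Anderson}. Geometric means also arise, through determinants, in the analysis of greedy reduced bases in a single norm \cite{DPW}. The main new point here is a construction that keeps the projection exactly orthogonal and loses only a bounded factor in a determinant for each retained direction.

Section~\ref{sec:background} collects background material, and Section~\ref{sec:overview} describes the assumptions and results. The construction is carried out in Section~\ref{sec:construction}. We derive the projection error bounds in Section~\ref{sec:errors} and the Galerkin upper and lower bounds in Section~\ref{sec:galerkin}. Section~\ref{sec:examples} contains examples.

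\section{Background}\label{sec:background}

\subsection{Matrix Analysis Background}

Hilbert spaces are separable, and real or complex. We write $P_U$ for the orthogonal projection onto a subspace $U$, and $[B]_U=P_UB|_U$ for the compression of $B$ to $U$. An operator given on a subspace is extended by zero to the orthogonal complement. The singular values of $B$ are $s_1(B)\ge s_2(B)\ge\cdots$, padded with zeros. We set $\|B\|_1=\sum_k s_k(B)$ and $\pi_q(B)=s_1(B)\cdots s_q(B)$. Empty products equal one. The following facts are standard; see \cite{Bhatia,HJ}.

\textbf{Interlacing:} If $\rank(B-\tilde B)\le d$, then $s_{k+d}(\tilde B)\le s_k(B)$. The same holds for the decreasingly ordered eigenvalues $\lambda_k$ of self-adjoint matrices. We also use Cauchy interlacing for compressions, and Lidskii's inequality $\sum_k|\lambda_k(B)-\lambda_k(\tilde B)|\le\|B-\tilde B\|_1$.

\textbf{Determinants:} Fischer's inequality states that $\det B\le\det[B]_E\det[B]_{E^\perp}$ for $B>0$. The function $\pi_q$ is submultiplicative. If $0<\Gamma\le\widehat\Gamma$, all singular values of $\Gamma^{-1/2}\widehat\Gamma^{1/2}$ are at least one, and therefore
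\begin{equation}\label{horn}
\pi_q(L\widehat\Gamma L^*)\le\pi_q(L\Gamma L^*)\,\frac{\det\widehat\Gamma}{\det\Gamma}.
\end{equation}

\textbf{Angles:} If $\dim\tilde E=\dim E+j$ with $j\ge0$, then
\begin{equation}\label{angles}
\|P_E-P_{\tilde E}\|_1\le2\|(I-P_{\tilde E})P_E\|_1+j .
\end{equation}
Indeed, $P_E-P_{\tilde E}=(I-P_{\tilde E})P_E-P_{\tilde E}(I-P_E)$. Apart from zeros, the singular values of both terms are the sines of the principal angles, with $j$ additional ones for the second term.

\subsection{Discrete and Continuous POD}

Let $(\mathcal O,dt)$ be either a finite set with positive weights or a finite disjoint union of open subsets of $\mathbb R^d$ with Lebesgue measure. This notation covers snapshots, several trajectories, and parameter dependent data. For $w\in L^2(\mathcal O;X)$ and $S=L^2(\mathcal O)$, the POD operator is
\[
K:S\to X,\qquad Kg=\int_{\mathcal O}g(t)w(t)\,dt .
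\]
Its Hilbert--Schmidt norm equals $\|w\|_{L^2(\mathcal O;X)}$, and the numbers $s_k(K)^2$ are the POD eigenvalues. The least squared $L^2(\mathcal O;X)$ distance from $w$ to functions with values in an $r$-dimensional space is $\sum_{k>r}s_k(K)^2$. Proofs are in \cite[Section 4.1 and Appendix A]{LS}.

\section{Main Assumptions, Notation, and New Results}\label{sec:overview}

\subsection{Assumptions and Notation}

Let $L:\cD(L)\subset X\to Y$ be linear. It need not be bounded or injective. Whenever data are considered, we adopt the hypothesis of \cite{LS}.
\begin{quote}
\textbf{Main assumption:} $w(t)\in\cD(L)$ for almost every $t$, $Lw\in L^2(\mathcal O;Y)$, the range $\cR(K)$ lies in $\cD(L)$, and $LK$ is the POD operator of $Lw$.
\end{quote}
The last two conditions follow from the first two if $\mathcal O$ is finite or $L$ is closed. The model case is a continuous embedding $V\subset H$, with $X=H$, $Y=V$, and $Lv=v$ on $\cD(L)=V$.

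For a finite dimensional space $U\subset\cD(L)$, the projection $P_U$ is always orthogonal \emph{in $X$}. Since $LP_U$ is bounded, the data approximation error satisfies
\begin{equation}\label{dataerror}
\cE(U):=\int_{\mathcal O}\|L(w(t)-P_Uw(t))\|_Y^2\,dt=\|L(I-P_U)K\|_{\mathrm{HS}}^2 .
\end{equation}
Throughout, $\mu_1\ge\mu_2\ge\cdots$ is a positive sequence with
\begin{equation}\label{majorant}
s_k(LK)^2\le\mu_k\quad\text{for all }k.
\end{equation}
If the POD eigenvalues of $Lw$ are all positive, they are the best choice. We write
\[
G_m=(\mu_1\cdots\mu_m)^{1/m},\qquad \tau_r=\sum_{k>r}\mu_k .
\]
The sequence $G_m$ is nonincreasing.

\subsection{An Overview of the New Results}

Our main result, Theorem~\ref{thm:main}, provides for every $r\ge1$ a space $U\subset\cR(K)$ of dimension at most $r$ with
\[
\|L(I-P_U)K\|^2\le C_0G_{r+1},\qquad \cE(U)\le2C_0\,rG_{r+1}+\tau_r .
\]
The constant $C_0$ is absolute. In particular, for finite element data it does not depend on the mesh. Corollary~\ref{cor:basis} gives a single orthonormal sequence that works for all $r$ under algebraic or stretched exponential decay. Corollary~\ref{cor:uniform} gives bounds for every snapshot when the Kolmogorov widths decay algebraically.

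Theorem~\ref{thm:galerkin} transfers the bound on $\cE(U)$ to parabolic Galerkin models. Theorem~\ref{thm:lower} concerns the worst case over data satisfying \eqref{majorant}, for summable $\mu$ and a compact embedding $V\subset H$ of infinite dimensional spaces. It shows that the first estimate cannot be improved below $G_{r+1}$, and the second cannot be improved below $\frac12(rG_{2r}+\tau_r)$. The latter lower bound holds for the Galerkin error of the heat equation as well.

\subsection{A Brief Example}

Neither standard choice of POD space satisfies our bound. Let $\psi_1,\psi_2$ be orthonormal in $V$ and orthogonal in $H$, and let $f_1,f_2\in S$ be real and orthonormal. For $0<\varepsilon<1$ set
\[
w=(\psi_2+\varepsilon\psi_1)f_1+\varepsilon(\psi_1-\varepsilon\psi_2)f_2
 =\varepsilon(f_1+f_2)\psi_1+(f_1-\varepsilon^2f_2)\psi_2 .
\]
The nonzero POD eigenvalues in $V$ are $1+\varepsilon^2$ and $\varepsilon^2(1+\varepsilon^2)$, so our bound for $r=1$ is $O(\varepsilon)$. Now let $\|\psi_2\|_H/\|\psi_1\|_H\to0$, for instance by taking sine functions of very different frequencies.

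For POD in $H$, the leading temporal singular vector tends to $(f_1+f_2)/\sqrt2$. Hence \eqref{LSformula} tends to $(1+\varepsilon^2)^2/2$. For POD in $V$, the mode is parallel to $u=\psi_2+\varepsilon\psi_1$. The $H$-orthogonal projection of $x_1\psi_1+x_2\psi_2$ onto it tends to $x_1u/\varepsilon$, and so $\cE(U)$ tends to $(1+\varepsilon^2)^2$. Both errors are of order one.

\section{Construction of the Projection}\label{sec:construction}

In this section all spaces are finite dimensional. We first prove two lemmas and then construct the projection.

\subsection{A Truncated Determinant}

For $R\ge0$ on $Y$ and a subspace $E\subset Y$, let $\theta_i\in(0,1]$ be the ordered eigenvalues of $[(I+R)^{-1}]_{E^\perp}$. Define
\[
h(R,E)=\sum_i\ell(\theta_i),\qquad \ell(\theta)=\log\max\{\theta,1/4\}.
\]

\begin{lemma}\label{lem:h}
Let $R,\tilde R\ge0$, and let $E,\tilde E$ be subspaces of $Y$.
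\begin{enumerate}
\item[(i)] If $E\subset\tilde E$, then $0\le h(R,\tilde E)-h(R,E)\le(\dim\tilde E-\dim E)\log4$.
\item[(ii)] $|h(\tilde R,E)-h(R,E)|\le\rank(\tilde R-R)\log4$.
\item[(iii)] $|h(R,\tilde E)-h(R,E)|\le8\|P_E-P_{\tilde E}\|_1$.
\item[(iv)] Suppose $0\le\Delta\le I/2$ and $\cR(\Delta)\subset E^\perp$. Let $\Xi=(I-\Delta)^{-1/2}$, and let $n$ be the number of $\theta_i$ smaller than $1/2$. Then
\[
\log\det\Xi^2+h(\Xi(R+\Delta)\Xi,E)\le h(R,E)+\min\{n,\rank\Delta\}\log2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\ell$ is nondecreasing on $(0,1]$ with values in $[-\log4,0]$. Hence (i) and (ii) follow from interlacing. For (ii), note that $(I+\tilde R)^{-1}-(I+R)^{-1}$ has the same rank as $\tilde R-R$.

Since $\ell(1)=0$, we have
\[
h(R,E)=\tr\ell\big(I-P_{E^\perp}R(I+R)^{-1}P_{E^\perp}\big).
\]
Replacing $E$ by $\tilde E$ changes the argument of $\ell$ by at most $2\|P_E-P_{\tilde E}\|_1$ in the norm $\|\cdot\|_1$. As $\ell$ has Lipschitz constant $4$, Lidskii's inequality gives (iii).

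For (iv), observe that $I+\Xi(R+\Delta)\Xi=\Xi(I+R)\Xi$. The operator $\Xi$ is the identity on $E$ and preserves $E^\perp$. The new compression is therefore $\Xi^{-1}[(I+R)^{-1}]_{E^\perp}\Xi^{-1}$. Its ordered eigenvalues satisfy $\theta_i/2\le\theta_i'\le\theta_i$ and $\prod_i\theta_i/\theta_i'=\det\Xi^2$. We must bound
\[
\sum_i\big(\log(\theta_i/\theta_i')+\ell(\theta_i')-\ell(\theta_i)\big).
\]
Each term is at most $\log(\theta_i/\theta_i')\le\log2$, and it vanishes if $\theta_i\ge1/2$. So the sum is at most $n\log2$. It is also at most $\log\det\Xi^2\le\rank(\Delta)\log2$.
\end{proof}

\subsection{Making a Subspace Invariant}

The next lemma increases a positive operator so that a given subspace becomes its top eigenspace.

\begin{lemma}\label{lem:raise}
Let $0<B\le cI$, and let $U_+$ be a $k$-dimensional subspace with $c[B^{-1}]_{U_+}\le1.01\,I$. Put
\[
P=P_{U_+},\qquad N=100cI-B,\qquad \Theta=NP[N]_{U_+}^{-1}PN\ge0 .
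\]
Then $B+\Theta=D'+100cP$, where $D'$ is a positive definite operator on $U_+^\perp$ with $D'\le cI$. Also, $\det(B+\Theta)\le102^k\det B$, and every linear map $L$ satisfies
\[
\|L\Theta L^*\|\le\frac{\|LNP\|^2}{99c},\qquad \|LD'\|\le\|LB\|+\frac{\|LNP\|}{99}.
\]
\end{lemma}

\begin{proof}
For $p\in U_+$ we have $\Theta p=Np$, so $(B+\Theta)p=100cp$. Since $B+\Theta>0$, this gives the decomposition. For $v\perp U_+$, the bound $N\ge99cI$ yields
\[
((100cI-D')v,v)=((N-\Theta)v,v)=\min_{p\in U_+}(N(v+p),v+p)\ge99c\|v\|^2 .
\]
Thus $D'\le cI$. Next, $N+NB^{-1}N=100c(100cB^{-1}-I)$, and so
\[
\frac{\det(B+\Theta)}{\det B}=\frac{\det[N+NB^{-1}N]_{U_+}}{\det[N]_{U_+}}\le\Big(\frac{10^4c}{99c}\Big)^k\le102^k .
\]
The norm estimates follow from $\|[N]_{U_+}^{-1}\|\le1/(99c)$, the identity $D'=(B+\Theta)(I-P)$, and $\|PN(I-P)\|=\|PB(I-P)\|\le c$.
\end{proof}

\subsection{The Construction}

Fix $\delta=1/100$ and $\kappa=5\delta^{-2}e^{29}$.

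\begin{proposition}\label{prop:finite}
Let $L_0:X\to Y$ be linear, and let $\Gamma>0$ be an operator on $X$ whose eigenvalues are integer powers of $100$. There is a subspace $U\subset X$, of some dimension $q\ge0$, such that
\[
\|L_0(I-P_U)\Gamma^{1/2}\|\le1\qquad\text{and}\qquad \kappa^q\,\pi_q(L_0\Gamma L_0^*)\ge1 .
\]
\end{proposition}

We process the eigenspaces of $\Gamma$ from the smallest eigenvalue to the largest. The part already processed is split into a discarded space $Z$ and a retained space $U$. Both are invariant under a majorant $\widehat\Gamma$ of $\Gamma$, which removes the cross terms from the error. A weight $W$ on $Y$ magnifies the directions in which the error approaches one. When too much error has accumulated in a direction, we tilt a new vector toward the discarded vectors responsible for it, and retain the tilted vector.

\begin{proof}
Let $c$ be an integer power of $100$, and let $X_{<c}$ and $X_{\ge c}$ be the corresponding spectral subspaces of $\Gamma$. A \emph{state at level $c$} consists of an orthogonal splitting $X_{<c}=Z\oplus U$, a positive definite operator $D$ on $Z$, and an invertible operator $W$ on $Y$. Given a state, put
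\[
q=\dim U,\qquad L=WL_0,\qquad \cL=\delta^{-1}\sqrt c\,L,\qquad R=LDL^*,\qquad
\widehat\Gamma=D+cP_U+\Gamma P_{X_{\ge c}} .
\]
Let $t_1\ge\dots\ge t_q$ be the singular values of $\cL|_U$. We require the following properties.
\begin{enumerate}
\item[(a)] $\widehat\Gamma\ge\Gamma$, $\ D\le(c/100)I$, and $\|LD\|\le\delta\sqrt c$.
\item[(b)] All $t_i\ge1$, and $\det\widehat\Gamma\le5^q(t_1\cdots t_q)^2\det\Gamma$.
\item[(c)] $(W^*W)^{-1}+L_0DL_0^*\le I$.
\item[(d)] $\log\det(W^*W)+h(R,LU)+20a\le29q$, where $a=\sum_{i\le q}1/t_i$.
\end{enumerate}
If $c$ is the least eigenvalue of $\Gamma$, these hold with $Z=U=\{0\}$ and $W=I$. In Steps 1--5 we pass from a state at level $c$ to a state at level $100c$. Its components are marked with primes.

\medskip
\emph{Step 1: Retaining the large directions.}
Let $F=U\oplus\ker(\Gamma-cI)$. Let $U_1$ be spanned by the right singular vectors of $\cL|_F$ with singular value at least one, and put $F_0=F\ominus U_1$. By (b) and interlacing, $\dim U_1=q+j$ with $j\ge0$. The singular values $\tilde t_i$ of $\cL|_{U_1}$ are at least one, and $\tilde t_i\ge t_i$ for $i\le q$. With $E=LU$ and $E_1=LU_1$, we also have
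\[
LF_0\perp E_1,\qquad \|\cL P_{F_0}\|\le1 .
\]
It follows that $(I-P_{E_1})P_E=\cL P_{F_0}(\cL|_U)^{-1}P_E$, and hence $\|(I-P_{E_1})P_E\|_1\le a$. By \eqref{angles} and Lemma~\ref{lem:h}(iii),
\begin{equation}\label{d1}
h(R,E_1)\le h(R,E)+16a+8j .
\end{equation}

\emph{Step 2: Tilting.}
Let $Y_b\subset E_1^\perp$ be the spectral subspace of $[(I+R)^{-1}]_{E_1^\perp}$ for the eigenvalues smaller than $1/2$. Set
\[
k=\min\{\dim Y_b,\dim F_0\},
\]
and choose any $k$-dimensional subspaces $Y_+\subset Y_b$ and $F_+\subset F_0$. Then $[R(I+R)^{-1}]_{Y_+}\ge I/2$. Take a polar decomposition $P_{Y_+}\cL|_{F_+}=MJ$, with $J:F_+\to Y_+$ unitary and $M\ge0$ on $Y_+$. Define
\[
\Phi=\delta c^{-1/2}DL^*(I+R)^{-1}J:F_+\to Z,\qquad U_+=\{x+\Phi x:x\in F_+\}.
\]
Direct computation gives
\[
\cL\Phi=R(I+R)^{-1}J,\qquad c\,\Phi^*D^{-1}\Phi=\delta^2J^*[R(I+R)^{-2}]_{Y_+}J\le\delta^2I .
\]
In particular $\|\Phi\|\le\delta$, because $D\le cI$. Let $B=D+cP_{F_0}$, regarded as an operator on $Z\oplus F_0$. For $p=x+\Phi x\in U_+$ we obtain
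\begin{equation}\label{tilt1}
\|x\|^2\le\|p\|^2\le1.01\|x\|^2,\qquad c(B^{-1}p,p)\le1.01\|p\|^2 .
\end{equation}
Since $P_{Y_+}\cL p=(M+[R(I+R)^{-1}]_{Y_+})Jx$, we also have
\begin{equation}\label{tilt2}
\tfrac12\|x\|\le\|P_{Y_+}\cL p\|\le\|\cL p\|\le2\|x\| .
\end{equation}
The new splitting of $X_{<100c}$ is
\[
U'=U_1\oplus U_+,\qquad Z'=(Z\oplus F_0)\ominus U_+,\qquad q'=q+j+k .
\]

\emph{Step 3: The new operators, and properties (a) and (c).}
By \eqref{tilt1}, Lemma~\ref{lem:raise} applies to $B$ and $U_+$ in the space $Z\oplus F_0$. It defines $P$, $N$, $\Theta$, and the operator $D'$ on $Z'$. For $p=x+\Phi x$,
\[
LNp=99cLx+100cL\Phi x-LD\Phi x,
\]
so $\|LNP\|\le200\delta\sqrt c$. Also $\|LB\|\le2\delta\sqrt c$. The lemma therefore gives
\begin{equation}\label{sizes}
\|L\Theta L^*\|\le4/99,\qquad \|LD'\|\le5\delta\sqrt c .
\end{equation}
Now define, in this order,
\[
\Delta=cLP_{F_0}L^*,\quad \Xi_1=(I-\Delta)^{-1/2},\quad L_1=\Xi_1L,\quad
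\Omega=L_1\Theta L_1^*,\quad \Xi_2=(I-\Omega)^{-1/2},
\]
and put $W'=\Xi_2\Xi_1W$. We have $\|\Delta\|\le\delta^2\le1/2$ and $\|\Omega\|\le8/99\le1/2$. Hence
\begin{equation}\label{expand}
\|Lv\|\le\|L'v\|\le2\|Lv\|\qquad\text{for all }v\in X.
\end{equation}
The old and new majorants are
\begin{equation}\label{majorants}
\widehat\Gamma=B+cP_{U_1}+\Gamma P_{X_{\ge100c}},\qquad
\widehat\Gamma'=(B+\Theta)+100cP_{U_1}+\Gamma P_{X_{\ge100c}} .
\end{equation}
Thus $\widehat\Gamma'\ge\widehat\Gamma$. Together with $D'\le cI$, \eqref{sizes}, and \eqref{expand}, this proves (a) at level $100c$. Property (c) follows by adding the two relations
\[
(W'^*W')^{-1}=(W^*W)^{-1}-L_0(cP_{F_0}+\Theta)L_0^*,\qquad
L_0D'L_0^*\le L_0(D+cP_{F_0}+\Theta)L_0^* .
\]

\emph{Step 4: Property (b).}
By \eqref{expand}, $t_i'\ge10s_i(\cL|_{U'})$. Let $u\in U_1$, $p=x+\Phi x\in U_+$, and $y=\cL(u+p)$. As $Y_+\perp E_1$, \eqref{tilt2} gives $\|x\|\le2\|y\|$. Consequently
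\[
\|u\|\le\|\cL u\|\le\|y\|+2\|x\|\le5\|y\|,
\]
and $\|u+p\|\le10\|y\|$. Thus all $t_i'\ge1$. Moreover, $t_i'\ge10\tilde t_i\ge10t_i$ for $i\le q$, so
\begin{equation}\label{d2}
a'\le a/10+j+k .
\end{equation}
Taking a Schur complement in the Gram matrix of $\cL|_{U'}$ and using \eqref{tilt1} and \eqref{tilt2}, we find
\[
\det[\cL^*\cL]_{U'}=\det[\cL^*\cL]_{U_1}\,\det[\cL^*(I-P_{E_1})\cL]_{U_+}\ge(t_1\cdots t_q)^2\,4.04^{-k}.
\]
Hence $(t_1'\cdots t_{q'}')^2\ge100^{q'}4.04^{-k}(t_1\cdots t_q)^2$. On the other hand, \eqref{majorants} and Lemma~\ref{lem:raise} give $\det\widehat\Gamma'\le100^{q'}1.02^k\det\widehat\Gamma$. Since $1.02\cdot4.04<5$, property (b) follows.

\medskip
\emph{Step 5: Property (d).}
Let $R_1=L_1BL_1^*=\Xi_1(R+\Delta)\Xi_1$. The range of $\Delta$ lies in $E_1^\perp$, and $\rank\Delta\le\dim F_0$. By Lemma~\ref{lem:h}(iv) and the choice of $k$,
\begin{equation}\label{d3}
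\log\det\Xi_1^2+h(R_1,E_1)\le h(R,E_1)+k\log2 .
\end{equation}
Next, $\rank\Omega\le k$ and $\cR(\Xi_2-I)\subset\cR(\Omega)$. The identity
\[
R'=\Xi_2(R_1+\Omega-100cL_1PL_1^*)\Xi_2
\]
shows that $\cR(R'-R_1)\subset\cR(\Omega)+R_1\cR(\Omega)+L_1U_+$. So $\rank(R'-R_1)\le3k$. Since $L_1U_1=E_1$, we also have
\[
L'U'\subset E_2:=E_1+L_1U_++\cR(\Omega),\qquad \dim E_2\le\dim E_1+2k .
\]
Lemma~\ref{lem:h}(i) and (ii) now give
\begin{equation}\label{d4}
h(R',L'U')\le h(R',E_2)\le h(R',E_1)+2k\log4\le h(R_1,E_1)+5k\log4 .
\end{equation}
Finally, $\log\det\Xi_2^2\le k\log2$. By \eqref{d1}, \eqref{d2}, \eqref{d3}, and \eqref{d4}, the left side of (d) increases by at most
\[
16a+8j+6k\log4+20(a/10+j+k)-20a\le29(j+k).
\]
This proves (d) and completes the induction.

\medskip
\emph{Step 6: The final state.}
Take a state at a level $c>\|\Gamma\|$, so that $X=Z\oplus U$. By (a), $P_Z\Gamma P_Z\le D$, and by (c), $L_0DL_0^*\le I$. This is the first assertion.

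For the second, let $\Lambda=(WW^*)^{-1}$ and $E=LU$. Property (c) is equivalent to $\Lambda\le(I+R)^{-1}$, and therefore $\log\det[\Lambda]_{E^\perp}\le h(R,E)$. Fischer's inequality and (d) imply
\[
\det[\Lambda]_E\ge\frac{\det\Lambda}{\det[\Lambda]_{E^\perp}}\ge e^{-29q}.
\]
Because $L_0^*L_0=L^*\Lambda L$ and $\widehat\Gamma\ge cP_U$, we obtain
\[
\pi_q(L_0\widehat\Gamma L_0^*)\ge c^q\det[L_0^*L_0]_U
=\delta^{2q}(t_1\cdots t_q)^2\det[\Lambda]_E
\ge\kappa^{-q}\,\frac{\det\widehat\Gamma}{\det\Gamma},
\]
where the last step uses (b). Comparison with \eqref{horn} finishes the proof.
\end{proof}

\section{Error Bounds}\label{sec:errors}

We return to arbitrary Hilbert spaces. The main theorem applies to any compact operator $K$, whether or not it arises from data.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $K:S\to X$ be compact with $\cR(K)\subset\cD(L)$, and suppose $LK$ is compact and satisfies \eqref{majorant}. For every $r\ge1$ there is a subspace $U\subset\cR(K)$ with $\dim U\le r$ and
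\begin{equation}\label{opbound}
\|L(I-P_U)K\|^2\le C_0\,G_{r+1}.
\end{equation}
If $K$ is the POD operator of data satisfying the main assumption, the same space satisfies
\begin{equation}\label{hsbound}
\cE(U)\le2C_0\,rG_{r+1}+\tau_r .
\end{equation}
\end{theorem}

\begin{proof}
We begin with a truncation by ordinary POD, as in \cite{LS}. Let $\Pi_n$ be the orthogonal projection onto the first $n$ right singular vectors of $K$, using only those with positive singular values. Put $K_n=K\Pi_n$ and $X_n=\cR(K_n)$. The projections $I-\Pi_n$ converge strongly to $P_{\ker K}$, and the compact operator $LK$ vanishes on $\ker K$. Hence we can fix $n$ with $\|LK(I-\Pi_n)\|^2\le G_{r+1}$.

Define $\Gamma$ on $X_n$ by rounding each eigenvalue of $K_nK_n^*$ up to an integer power of $100$. Then $K_nK_n^*\le\Gamma\le100K_nK_n^*$. Apply Proposition~\ref{prop:finite} to
\[
L_0=(200\kappa G_{r+1})^{-1/2}L|_{X_n}:X_n\to LX_n .
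\]
Since $s_k(L_0\Gamma L_0^*)\le\mu_k/(2\kappa G_{r+1})$, the dimension $q$ of the resulting space $U$ satisfies either $q=0$ or $G_q\ge2G_{r+1}$. Thus $q\le r$.

The range of $K-K_n$ is orthogonal to $U$, so
\[
L(I-P_U)K=L(I-P_U)K_n\Pi_n+LK(I-\Pi_n).
\]
The two terms act on orthogonal subspaces of $S$, and their squared norms are at most $200\kappa G_{r+1}$ and $G_{r+1}$. This proves \eqref{opbound} with $C_0=200\kappa+1$.

For any $U\subset\cD(L)$ with $\dim U\le r$, interlacing gives $s_{r+k}(L(I-P_U)K)^2\le\mu_k$. We use this for $k>r$ and bound the first $2r$ singular values by the operator norm. By \eqref{dataerror},
\begin{equation}\label{optohs}
\cE(U)\le2r\|L(I-P_U)K\|^2+\tau_r ,
\end{equation}
which proves \eqref{hsbound}.
\end{proof}

The space in Theorem~\ref{thm:main} depends on $r$. For the usual decay laws there is also one ordered set of modes, as in ordinary POD.

\begin{corollary}\label{cor:basis}
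Let the main assumption hold. Suppose either that $\mu_k=bk^{-\beta}$ with $\beta>1$, or that $\mu_k=be^{-ck^\alpha}$ with $c,\alpha>0$. There is a finite or infinite $X$-orthonormal sequence in $\cR(K)$ such that the span $U_r$ of its first $r$ members satisfies, respectively,
\[
\cE(U_r)\le Cbr^{1-\beta}\qquad\text{or}\qquad \cE(U_r)\le Cbe^{-c'r^\alpha}
\]
for all $r\ge1$. Here $C$ and $c'>0$ depend only on $\beta$, or only on $c$ and $\alpha$. If there are fewer than $r$ members, $U_r$ is the span of all of them.
\end{corollary}

\begin{proof}
In the two cases, $G_n\le be^\beta n^{-\beta}$ and $G_n\le be^{-cn^\alpha/(1+\alpha)}$. Accordingly, take $\eta_n=C_1bn^{-\beta}$ with $C_1$ large, or $\eta_n=be^{-c_1n^\alpha}$ with $c_1>0$ small. Then $\mu_1\le\eta_1$ and $\eta_nG_n\le\eta_{3n}^2$ for all $n$.

For $n=1,3,9,\dots$ we construct nested spaces $U^{(n)}\subset\cR(K)$ with
\[
\dim U^{(n)}\le n,\qquad \|LK^{(n)}\|^2\le C_0^2\eta_n,\qquad\text{where } K^{(n)}=(I-P_{U^{(n)}})K .
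\]
Start with $U^{(1)}=\{0\}$. Every squared singular value of $LK^{(n)}$ is at most $C_0^2\eta_n$, and the one with index $n+k$ is at most $\mu_k$. Apply Theorem~\ref{thm:main} to $K^{(n)}$ with $r=2n-1$. This gives $F\subset\cR(K^{(n)})\subset\cR(K)$, orthogonal to $U^{(n)}$. For $U^{(3n)}=U^{(n)}\oplus F$ we get
\[
\|LK^{(3n)}\|^2\le C_0(C_0^2\eta_nG_n)^{1/2}\le C_0^2\eta_{3n}.
\]

As a basis of $F$, use the left singular vectors of $P_FK^{(n)}$. If $P'$ projects onto some of them, then $P'K^{(n)}=P_FK^{(n)}\Pi$ for an orthogonal projection $\Pi$ on $S$. Hence
\[
\|LP'K^{(n)}\|\le\|LP_FK^{(n)}\|\le\|LK^{(n)}\|+\|LK^{(3n)}\| .
\]
Therefore $\|L(I-P_{U_r})K\|^2\le9C_0^2\eta_n$ whenever $\dim U^{(n)}\le r<\dim U^{(3n)}$, and in that case $n>r/3$. If no such $n$ exists, the spaces $U^{(n)}$ eventually equal $U_r$ and the error is zero. Now apply \eqref{optohs}.
\end{proof}

We next turn to bounds for individual snapshots. Recall that the Kolmogorov width $d_n(\mathcal M)$ of a set $\mathcal M\subset V$ is the infimum of $\sup_{v\in\mathcal M}\operatorname{dist}_V(v,F)$ over spaces $F$ of dimension at most $n$. The quantity estimated below is an abstract version of Temlyakov's orthowidth \cite{Temlyakov}.

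\begin{corollary}\label{cor:uniform}
Let $V$ be continuously embedded in $H$, and let $\mathcal M\subset V$ satisfy $d_n(\mathcal M)\le b(n+1)^{-s}$ for all $n\ge0$, where $b,s>0$. For each $r\ge1$ there is a space $U\subset V$ of dimension at most $r$ whose $H$-orthogonal projection satisfies
\[
\sup_{v\in\mathcal M}\|v-P_Uv\|_V\le C_s\,b\,r^{-s}.
\]
The constant $C_s$ depends only on $s$.
\end{corollary}

\begin{proof}
Adding nearly optimal spaces of dimensions $1,2,4,\dots$ gives nested spaces $V_j$, $j\ge0$, with $\dim V_j<2^j$ and $\operatorname{dist}_V(v,V_j)\le b_12^{-js}$ on $\mathcal M$. Here $b_1=2^{s+1}b$. Let $\Pi_j$ be the $V$-orthogonal projection onto $V_{j+1}\ominus V_j$. Choose $J$ with $2^J\le r+1<2^{J+1}$, and put
\[
K=\sum_{j\ge0}a_j\Pi_j,\qquad a_j=b_12^{-js+s|j-J|/2}.
\]
The $a_j$ decrease to zero, so $K$ is compact on $V$. Every $v\in\mathcal M$ equals $Kg$ for some $g$ with $\|g\|_V^2\le\sum_j2^{-s|j-J|}\le C_s$. The $k$th singular value of $K$ on $V$ is at most $a_j$ when $k\ge2^j$. For $k\le r+1$ it is therefore at most $C_sbk^{-s}((r+1)/k)^{s/2}$. The geometric mean of these bounds is at most $C_sbr^{-s}$, because $m!\ge(m/e)^m$. Apply \eqref{opbound} with $S=Y=V$ and $X=H$.
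\end{proof}

\section{Galerkin Reduced Order Models}\label{sec:galerkin}

In this section, $V\subset H\subset V'$ are real Hilbert spaces with dense continuous embeddings. We take $X=H$, $Y=V$, $Lv=v$, and $\mathcal O=(0,T)$. Thus the $\mu_k$ bound the POD eigenvalues in $V$.

\subsection{Upper Bounds}

Let $f\in L^2(0,T;V')$, and let $w\in L^2(0,T;V)\cap H^1(0,T;V')$ solve
\begin{equation}\label{pde}
\langle w',v\rangle+\langle\mathcal A(t,w),v\rangle+b(w,w,v)=\langle f,v\rangle\qquad\text{for all }v\in V .
\end{equation}
We assume that $\mathcal A(t,\cdot):V\to V'$ is measurable in $t$, that $\mathcal A(t,0)=0$, and that $b$ is trilinear with $b(u,v,v)=0$. We also assume there are positive constants with
\begin{align*}
\|\mathcal A(t,u)-\mathcal A(t,v)\|_{V'}&\le C_a\|u-v\|_V,\\
\langle\mathcal A(t,u)-\mathcal A(t,v),u-v\rangle&\ge c_a\|u-v\|_V^2-C_a\|u-v\|_H^2,\\
|b(u,v,z)|&\le C_b\|u\|_H^{1/2}\|u\|_V^{1/2}\|v\|_V\|z\|_H^{1/2}\|z\|_V^{1/2}.
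\end{align*}
These conditions cover convection-diffusion equations with bounded coefficients and globally Lipschitz reactions, and the two-dimensional Navier--Stokes equations. The Galerkin solution $w_U:[0,T]\to U$ satisfies \eqref{pde} for all $v\in U$, with $w_U(0)=P_Uw(0)$.

\begin{theorem}\label{thm:galerkin}
If $b\ne0$, assume also that $w\in L^4(0,T;V)$. For the space $U$ of Theorem~\ref{thm:main},
\[
\|w-w_U\|_{L^2(0,T;V)}^2+\max_{0\le t\le T}\|P_Uw(t)-w_U(t)\|_H^2\le C\,(rG_{r+1}+\tau_r).
\]
If $b=0$, the constant depends only on $c_a$, $C_a$, and $T$. Otherwise it also depends on $C_b$, the embedding constant, $\|w(0)\|_H$, $\|f\|_{L^2(0,T;V')}$, and $\|w\|_{L^4(0,T;V)}$.
\end{theorem}

\begin{proof}
We use the energy argument of \cite{CGS,Singler}. Testing with $w_U$ shows that $w_U$ exists on $[0,T]$ and is bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$ independently of $U$. Put $\rho=w-P_Uw$ and $\theta=P_Uw-w_U$. Then $\theta(0)=0$, and orthogonality in $H$ gives
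\begin{equation}\label{erroreq}
\frac12\frac{d}{dt}\|\theta\|_H^2+\langle\mathcal A(t,w)-\mathcal A(t,w_U),\theta\rangle=-b(\rho+\theta,w,\theta)-b(w_U,\rho,\theta).
\end{equation}
The second term on the left is at least $c_a\|\theta\|_V^2-C_a\|\theta\|_H^2-C_a\|\rho\|_V\|\theta\|_V$. The right side is at most
\[
C\|w\|_V\|\theta\|_H\|\theta\|_V
+C\big(\|w\|_V+\|w_U\|_H^{1/2}\|w_U\|_V^{1/2}\big)\|\rho\|_V\|\theta\|_H^{1/2}\|\theta\|_V^{1/2}.
\]
Young's inequality yields
\[
\frac{d}{dt}\|\theta\|_H^2+c_a\|\theta\|_V^2\le C\|\rho\|_V^2+C\chi(t)\|\theta\|_H^2 .
\]
Here $\chi=1$ if $b=0$, and $\chi=1+\|w\|_V^4+\|w_U\|_H^2\|w_U\|_V^2$ otherwise. By Gronwall's inequality, the quantity to be estimated is at most $C\cE(U)$. Now use \eqref{hsbound}.
\end{proof}

\subsection{Lower Bounds}

Assume now that $V$ is infinite dimensional and compactly embedded in $H$. Define $A$ by $(Au,v)_H=(u,v)_V$. For example, $A$ may be the Dirichlet operator $-\Delta$ on a bounded domain. Fix a positive, nonincreasing, summable sequence $\mu$. Let $\mathcal W_\mu$ be the set of solutions of
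\begin{equation}\label{heat}
w'+Aw=f,\qquad w(0)=0,\qquad f\in C_c^\infty((0,T);H),
\end{equation}
whose $k$th POD eigenvalue in $V$ is at most $\mu_k$ for every $k$. Define
\[
\mathsf N_r=\sup_w\inf_U\|L(I-P_U)K\|^2,\qquad
\mathsf E_r=\sup_w\inf_U\cE(U),\qquad
\mathsf E_r^{\mathrm{Gal}}=\sup_w\inf_U\|w-w_U\|_{L^2(0,T;V)}^2 .
\]
The suprema are over $\mathcal W_\mu$. The infima are over all $U\subset V$ with $\dim U\le r$, so $U$ may depend on $w$ and need not lie in the span of the data.

\begin{theorem}\label{thm:lower}
For all integers $m>r\ge1$,
\begin{gather*}
G_{r+1}\le\mathsf N_r\le C_0G_{r+1},\\
\max\{(m-r)G_m,\ \tau_r\}\le\mathsf E_r^{\mathrm{Gal}}\le\mathsf E_r\le2C_0\,rG_{r+1}+\tau_r .
\end{gather*}
\end{theorem}

The mechanism is that a symmetric projection becomes nearly triangular in a $V$-orthonormal basis of widely separated frequencies. The following lemma describes the consequence.

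\begin{lemma}\label{lem:triangular}
Let $Q$ be an $m\times m$ lower triangular matrix with every diagonal entry equal to $\gamma>0$. Let $r<m$ and $0<\varepsilon<1$. There is $\eta>0$ such that every complex matrix $M$ with $\rank M\le r$ and $|M_{jk}|\le\eta|M_{kj}|$ for all $j<k$ satisfies
\[
\|(I-M)Q\|\ge(1-\varepsilon)\gamma,\qquad \|(I-M)Q\|_{\mathrm{HS}}\ge(1-\varepsilon)\gamma\sqrt{m-r}.
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\eta\to0$. It is bounded because $Q$ is invertible. A limit point $M$ is lower triangular, has rank at most $r$, and so has at least $m-r$ zero diagonal entries. Then $(I-M)Q$ has at least $m-r$ diagonal entries equal to $\gamma$. Both inequalities thus hold strictly at $M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds for $\mathsf N_r$ and $\mathsf E_r$ follow from Theorem~\ref{thm:main}. For \eqref{heat}, integration of \eqref{erroreq} gives $\int_0^T(w-w_U,\theta)_V\,dt\le0$. Hence $\|w-w_U\|_{L^2(0,T;V)}\le\|\rho\|_{L^2(0,T;V)}$, and $\mathsf E_r^{\mathrm{Gal}}\le\mathsf E_r$. It remains to prove the lower bounds.

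\medskip
\emph{Step 1: The data.}
By the geometric mean decomposition \cite{JHL}, any $m$ positive numbers are the singular values of a real triangular matrix whose diagonal entries all equal their geometric mean. Let $Q$ be such a lower triangular matrix for $\sqrt{\mu_1},\dots,\sqrt{\mu_m}$, so that $\gamma=\sqrt{G_m}$. Fix $\varepsilon$, and take $\eta<1$ from Lemma~\ref{lem:triangular}.

Choose $V$-orthonormal eigenvectors $A\psi_j=a_j\psi_j$, $1\le j\le m$, with $\sqrt2\,a_j\le\eta a_{j+1}$. Choose real functions $f_1,\dots,f_m\in C_c^\infty(0,T)$ that are orthonormal in $L^2(0,T)$. For $\omega\ge a_m$ put
\[
v(t)=\sum_{j,k}Q_{jk}f_k(t)\psi_j,\qquad w(t)=\sqrt2\cos(\omega t)\,v(t).
\]
This function solves \eqref{heat} with $f=w'+Aw$. By the Riemann--Lebesgue lemma, the Gram matrix of the $2m$ functions
\begin{equation}\label{modulated}
\sqrt2\cos(\omega t)f_k(t),\qquad \sqrt2\sin(\omega t)f_k(t)
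\end{equation}
tends to the identity as $\omega\to\infty$. So the nonzero POD eigenvalues of $w$ in $V$ tend to $\mu_1,\dots,\mu_m$, and $(1-\varepsilon)w\in\mathcal W_\mu$ for large $\omega$. Since $m$ and $\varepsilon$ are arbitrary, optimality of POD already gives $\mathsf E_r^{\mathrm{Gal}}\ge\tau_r$. Below, all constants and all $o(1)$ terms as $\omega\to\infty$ are independent of $U$.

\medskip
\emph{Step 2: The operator norm.}
Let $M_{jk}=(P_U\psi_k,\psi_j)_V=a_j(P_U\psi_k,\psi_j)_H$. This matrix has rank at most $r$, and $M_{jk}=(a_j/a_k)M_{kj}$. By Lemma~\ref{lem:triangular},
\[
\|L(I-P_U)K\|\ge(1-o(1))\|(I-M)Q\|\ge(1-o(1))(1-\varepsilon)\sqrt{G_m}.
\]
Taking $m=r+1$ and letting $\omega\to\infty$ and then $\varepsilon\to0$, we get $\mathsf N_r\ge G_{r+1}$.

\medskip
\emph{Step 3: The Galerkin solution.}
Complexify the spaces, and extend both inner products as \emph{bilinear} forms. The form
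\[
\mathfrak a(x,u)=\ii\omega(x,u)_H+(x,u)_V
\]
is symmetric. With $\|x\|_\omega^2=\omega\|x\|_H^2+\|x\|_V^2$, it satisfies
\[
|\mathfrak a(x,u)|\le\|x\|_\omega\|u\|_\omega,\qquad |\mathfrak a(x,\bar x)|\ge\|x\|_\omega^2/\sqrt2 .
\]
Define $\Pi x\in U$ by $\mathfrak a(\Pi x-x,u)=0$ for all $u\in U$. Then $\|\Pi x\|_\omega\le\sqrt2\|x\|_\omega$. In particular, $\|\Pi\psi_j\|_H\le C$ uniformly in $\omega$ and $U$. Define $y(t)\in U$ by
\[
\mathfrak a(y(t),u)=((I-\Pi)v'(t),u)_H\qquad\text{for all }u\in U .
\]
Test this equation with $\bar y$ and its time derivative with $\bar y'$. This gives $\|y\|_V\le C\omega^{-1/2}$ and $\|y'\|_H\le C\omega^{-1}$.

Let $z_U$ be the Galerkin approximation of the complex solution $e^{\ii\omega t}v$. The function $\xi=e^{\ii\omega t}(\Pi v+y)-z_U$ takes values in $U$, vanishes at $t=0$, and satisfies
\[
(\xi',u)_H+(\xi,u)_V=e^{\ii\omega t}(y',u)_H\qquad\text{for all }u\in U .
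\]
The energy estimate gives $\|\xi\|_{L^2(0,T;V)}\le C\omega^{-1}$. As $w_U=\sqrt2\operatorname{Re}z_U$, we conclude that
\begin{equation}\label{asymptotic}
\big\|w-w_U-\sqrt2\operatorname{Re}\big(e^{\ii\omega t}(I-\Pi)v\big)\big\|_{L^2(0,T;V)}\le C\omega^{-1/2}.
\end{equation}

Now let $M_{jk}=(\Pi\psi_k,\psi_j)_V$. Again $\rank M\le r$. The expression
\[
(1+\ii\omega/a_j)M_{jk}=\mathfrak a(\Pi\psi_k,\psi_j)=\mathfrak a(\Pi\psi_k,\Pi\psi_j)
\]
is symmetric in $j$ and $k$. Since $\omega\ge a_m$, it follows that $|M_{jk}|\le\sqrt2(a_j/a_k)|M_{kj}|\le\eta|M_{kj}|$ for $j<k$. Take the components along $\psi_1,\dots,\psi_m$ in \eqref{asymptotic}, and use the asymptotic orthonormality of \eqref{modulated}. This gives
\[
\|w-w_U\|_{L^2(0,T;V)}\ge(1-o(1))\|(I-M)Q\|_{\mathrm{HS}}-C\omega^{-1/2}.
\]
Apply Lemma~\ref{lem:triangular}, and let $\omega\to\infty$ and then $\varepsilon\to0$. We obtain $\mathsf E_r^{\mathrm{Gal}}\ge(m-r)G_m$.
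\end{proof}

The solutions in this proof depend on $r$ and oscillate rapidly in time. The theorem describes what can be inferred from the POD eigenvalues alone. Better estimates are possible when time derivatives are also controlled, as in \cite{GN,Koc}.

\section{More Examples}\label{sec:examples}

\subsection{Example 1: Algebraic and Exponential Decay}

If $\mu_k=k^{-\beta}$ with $\beta>1$, then $G_r\le e^\beta r^{-\beta}$. Theorem~\ref{thm:lower} gives
\[
\mathsf E_r^{\mathrm{Gal}}\asymp\mathsf E_r\asymp\tau_r\asymp r^{1-\beta}.
\]
In this case a Galerkin model attains the rate of best approximation.

If $\mu_k=e^{-ck^\alpha}$ with $c,\alpha>0$, then $\log G_r\sim-cr^\alpha/(1+\alpha)$. Theorem~\ref{thm:lower} with $m=r+1$ gives
\[
\lim_{r\to\infty}\frac{\log\mathsf E_r^{\mathrm{Gal}}}{r^\alpha}
=\lim_{r\to\infty}\frac{\log\mathsf E_r}{r^\alpha}=-\frac{c}{1+\alpha},
\qquad\text{whereas}\qquad
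\lim_{r\to\infty}\frac{\log\tau_r}{r^\alpha}=-c .
\]
To guarantee a small tolerance on $\mathcal W_\mu$, a Galerkin model therefore needs asymptotically $(1+\alpha)^{1/\alpha}$ times the dimension suggested by the POD tail. For exponential decay, the factor is exactly two.

\subsection{Example 2: Optimal Rates in Two Norms}

Suppose the POD eigenvalues of $w$ are $O(k^{-\beta})$ in $V$ and $O(k^{-\gamma})$ in $H$, where $\gamma\ge\beta>1$. For a given $r$, take
\[
X=H,\qquad Y=V\times H,\qquad Lv=(v,\ r^{(\gamma-\beta)/2}v).
\]
By Weyl's inequality for sums, we may take $\mu_k=C(k^{-\beta}+r^{\gamma-\beta}k^{-\gamma})$. Then $rG_{r+1}+\tau_r\le Cr^{1-\beta}$. Theorem~\ref{thm:main} produces one $H$-orthogonal projection of rank at most $r$ with
\[
\|w-P_Uw\|_{L^2(\mathcal O;V)}^2\le Cr^{1-\beta},\qquad
\|w-P_Uw\|_{L^2(\mathcal O;H)}^2\le Cr^{1-\gamma}.
\]
It thus achieves the rates of both PODs at once.

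\subsection{Example 3: Equations without Smoothing}

Let $A$ be a closed operator on $X$ with $\operatorname{Re}(Ax,x)_X\le0$, such as a wave operator in its energy space. Let $F(t,x)$ be continuous and globally Lipschitz in $x$, uniformly in $t$. Suppose $w\in H^1(0,T;X)$ solves $w'=Aw+F(t,w)$. Take $Y=X\times X$ and $Lx=(x,Ax)$, so that the $\mu_k$ bound the POD eigenvalues in the graph norm.

The Galerkin model is $w_U'=P_U(Aw_U+F(t,w_U))$ with $w_U(0)=P_Uw(0)$. With $\rho$ and $\theta$ as before, dissipativity gives
\[
\frac12\frac{d}{dt}\|\theta\|_X^2\le\big(\|A\rho\|_X+C\|\rho\|_X+C\|\theta\|_X\big)\|\theta\|_X .
\]
For the space of Theorem~\ref{thm:main}, Gronwall's inequality yields
\[
\|w-w_U\|_{L^2(0,T;X)}^2\le C(rG_{r+1}+\tau_r).
\]
The constant depends only on $T$ and the Lipschitz constant of $F$.

\section{Conclusions}

POD eigenvalues computed in the norm of interest guarantee the existence of accurate orthogonal projections, and of accurate Galerkin models for the equations considered here. The guarantee consists of the familiar eigenvalue tail and a geometric mean of the leading eigenvalues. Both terms are necessary in the worst case, already for the heat equation, and the standard POD spaces need not attain the bound.

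Two questions remain. First, our proof gives $C_0<10^{20}$, which is of no use as a numerical estimate, while our lower bound only forces $C_0\ge1$. For discrete data the construction needs only the Gram matrices of the snapshots in the two norms, and it would be valuable to find a version with a moderate constant. Second, at a fixed dimension $r$ the bounds for $\mathsf E_r$ in Theorem~\ref{thm:lower} can differ by a factor of order $r$ when the eigenvalues decay rapidly. This gap does not affect the rates in Section~\ref{sec:examples}, and it is absent for the operator norm.

\end{document}
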